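# Identifying Active Manifolds by Comparison with a Nearest Point

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2011, Hare [4] proved two finite identification theorems for the problem

$$\min_x\{f(x)+P(x)\},$$

where $f$ is smooth, $P$ is prox-regular at a solution $\bar x$ and partly smooth there relative to a manifold $\mathscr M$, and $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. The first says that iterates of Tseng and Yun's method which converge to $\bar x$, with bounded Hessian approximations, eventually lie on $\mathscr M$. The second, conjectured by Tseng, says the same of the solutions of a proximal subproblem along any sequence converging to $\bar x$, provided $P$ is prox-bounded and the proximal parameter is large. We derive both from the definitions, by comparing the solution of the subproblem with a nearest point of $\mathscr M$. The proof needs no identification theorem, subdifferential calculus or local coordinates, and no subgradient or limit of function values at the iterates. We also show by example that prox-regularity in the second theorem must be assumed at $\bar x$, and not only at the shifted point printed in [4].

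**Key Words:** Active Manifold, Finite Identification, Partial Smoothness, Prox-regularity

**AMS Subject Classification:** Primary: 49K40, 65K05. Secondary: 49J52, 90C26.

## 1 Introduction

This note concerns the problem

$$\min_x\{f(x)+P(x)\},\tag{1}$$

in which $f$ is smooth and $P$ is a nonsmooth regularizer, such as the $\ell_1$ norm. The method of Tseng and Yun [13], in the form studied by Hare [4], replaces $f$ by the quadratic model

$$q_k(p)=\langle\nabla f(x^k),p-x^k\rangle+(p-x^k)'H^k(p-x^k)\tag{2}$$

and selects

$$x^{k+1}\in\operatorname{argmin}_p\{q_k(p)+P(p)\}.\tag{3}$$

Suppose $x^k\to\bar x$, that $P$ is prox-regular and partly smooth at $\bar x$ with active manifold $\mathscr M$, and that $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. Hare proved that the iterates (3) eventually lie on $\mathscr M$ if the matrices $H^k$ are bounded [4, Thm 1.3.1]. He also settled a conjecture of Tseng: for prox-bounded $P$ and large $r$, the points

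$$p^k\in\operatorname{argmin}_p\Big\{\langle\nabla f(x^k),p\rangle+\frac r2|p-x^k|^2+P(p)\Big\}\tag{4}$$

eventually lie on $\mathscr M$, however the sequence $x^k$ was produced [4, Thm 1.3.3].

Both proofs are reductions to a theorem of Hare and Lewis [5, Thm 5.3], which places a sequence on $\mathscr M$ once its points, function values and suitable subgradients are known to converge. Later analyses, such as [6] and [9], follow the same plan. Other treatments of the Hare–Lewis theorem appear in [10, Thm 4.10] and [3, Prop 10.12], and identification by the proximal mapping is treated in [1].

The closest work to ours is that of Wu, Lee and Xie, whose proof of the Hare–Lewis theorem [14, Lem 3.5] is the shortest we know. Joined to the reduction in [4], it proves the two theorems in the following steps, where $p^k$ solves the subproblem.

- (a) Show that $p^k\to\bar x$.
- (b) Show that $P(p^k)\to P(\bar x)$.
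- (c) Use the optimality condition and a sum rule to obtain convergent subgradients at $p^k$.
- (d) Transfer the hypotheses from $P$ to a smooth perturbation of $P$.
- (e) Write $\mathscr M$ as a graph over its tangent space, by the inverse function theorem.
- (f) Add two prox-regularity inequalities, one based at $p^k$ and one on $\mathscr M$, and pass to the limit along a normal direction.

We show that (b)–(e) and the first inequality in (f) can all be deleted. Steps (b) and (c) serve only to justify the inequality based at $p^k$, and the fact that $p^k$ is a minimizer already supplies an inequality that does the same job. Testing it at a nearest point of $\mathscr M$ makes (d) and (e) unnecessary. Testing it at $\bar x$ gives (a), for which [4] uses Lipschitz continuity of the proximal mapping. The resulting proof applies even to some functions for which the conclusion of the Hare–Lewis theorem is false (Example 3.4).

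The parts we keep are not new. Moving a subgradient in a limiting normal direction, and carrying it along $\mathscr M$ by continuity, is the device of [14, Lem 3.5]. It is used again in [14, Thm 3.6], with (e) and a uniform estimate, to prove linear growth away from $\mathscr M$. A related limiting argument appears in [2, Prop 3.16]. Proving (a) by comparison of values is standard; see for instance [8, Prop 2.11].

Section 2 collects the definitions. Section 3 proves the two theorems and gives two examples on the role of prox-regularity. Section 4 concludes.

## 2 Definitions and Notation

Throughout, $f:\mathbf R^m\to\mathbf R$, the function $P:\mathbf R^m\to\mathbf R\cup\{+\infty\}$ is finite at $\bar x$, and $|\cdot|$ is the Euclidean norm. As in [12], $\hat\partial P$ and $\partial P$ denote the regular and limiting subdifferentials, and regularity means Clarke regularity of the epigraph. The *regular* and *limiting normal cones* to a set $S$ are

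$$\hat N_S(y)=\{u:\langle u,y'-y\rangle\le o(|y'-y|)\text{ for }y'\in S\},\qquad N_S(\bar x)=\limsup_{y\to\bar x,\ y\in S}\hat N_S(y).\tag{5}$$

We call $P$ *prox-bounded* if $P+\frac r2|\cdot-x|^2$ is bounded below for some $r>0$ and some $x$.

The next two definitions come from [11] and [7] respectively.

**Definition 2.1 (prox-regularity)** *The function $P$ is* prox-regular *at $\bar x$ if it is locally lower semicontinuous there and each $\bar w\in\partial P(\bar x)$ admits $\rho>0$ such that*

$$P(p)\ge P(y)+\langle w,p-y\rangle-\frac\rho2|p-y|^2\tag{6}$$

*for all $p$ and $y$ near $\bar x$ with $P(y)$ near $P(\bar x)$, and all $w\in\partial P(y)$ near $\bar w$. We call $y$ the* base point *of (6).*

**Definition 2.2 (partial smoothness)** *The function $P$ is* partly smooth *at $\bar x$ relative to a set $\mathscr M\ni\bar x$ if $\mathscr M$ is a smooth manifold about $\bar x$ and the following hold.*

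1. **(smoothness)** *The restriction $P|_{\mathscr M}$ is $\mathscr C^2$ near $\bar x$.*
2. **(regularity)** *At each point of $\mathscr M$ near $\bar x$, $P$ is regular and has a subgradient.*
3. **(sharpness)** *The affine hull of $\partial P(\bar x)$ is a translate of $N_{\mathscr M}(\bar x)$.*
4. **(sub-continuity)** *The mapping $\partial P$ is continuous at $\bar x$ relative to $\mathscr M$.*

We use only the inner half of sub-continuity: if $w\in\partial P(\bar x)$ and $y^k\to\bar x$ in $\mathscr M$, then for large $k$ there are $w^k\in\partial P(y^k)$ with $w^k\to w$.

Of the manifold structure we use only that $\mathscr M$ is locally closed at $\bar x$. Thus every $p$ near $\bar x$ has a nearest point $y$ in $\mathscr M$, whose uniqueness is irrelevant. For $y'\in\mathscr M$, expanding $|p-y|^2\le|p-y'|^2$ gives $\langle p-y,y'-y\rangle\le\frac12|y'-y|^2$. Therefore

$$|p-y|\le|p-\bar x|\qquad\text{and}\qquad p-y\in\hat N_{\mathscr M}(y).\tag{7}$$

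## 3 Identification of the Active Manifold

### 3.1 Identification by Tseng and Yun's Algorithm

Replacing $H^k$ by its symmetric part does not change $q_k$, so we take $H^k$ symmetric. If $p^k$ minimizes $q_k+P$, then $P(p^k)$ is finite, and every $y$ with $P(y)$ finite satisfies

$$P(p^k)-P(y)\le q_k(y)-q_k(p^k)=-\big\langle\nabla f(x^k)+H^k(p^k+y-2x^k),\,p^k-y\big\rangle.\tag{8}$$

This is all we need to know about the subproblem.

**Lemma 3.1 (comparison with a nearest point)** *Let $f\in\mathscr C^1$. Let $P$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathscr M$, with $\bar v:=-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. Suppose $p^k$ minimizes $q_k+P$, where the matrices $H^k$ are bounded. If $x^k\to\bar x$ and $p^k\to\bar x$, then $p^k\in\mathscr M$ for all large $k$.*

*Proof.* Otherwise, pass to a subsequence on which $p^k\notin\mathscr M$. Let $y^k$ be a nearest point to $p^k$ in $\mathscr M$, and write $p^k=y^k+t_ku^k$ with $t_k>0$ and $|u^k|=1$. On a further subsequence, $u^k$ converges to a unit vector $u$. By (7) and (5), we have $t_k\to0$, $y^k\to\bar x$ and $u\in N_{\mathscr M}(\bar x)$.

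Since $\bar v\in\operatorname{rint}\partial P(\bar x)$, sharpness gives $\varepsilon>0$ with $\bar v+\varepsilon u\in\partial P(\bar x)$. Sub-continuity gives $w^k\in\partial P(y^k)$ with $w^k\to\bar v+\varepsilon u$. As $P|_{\mathscr M}$ is continuous at $\bar x$, inequality (6) applies at the base point $y^k$ for large $k$. Together with (8), it yields

$$\langle w^k,u^k\rangle-\frac\rho2t_k\ \le\ \frac{P(p^k)-P(y^k)}{t_k}\ \le\ -\big\langle\nabla f(x^k)+H^k(p^k+y^k-2x^k),\,u^k\big\rangle.\tag{9}$$

The left side tends to $\langle\bar v,u\rangle+\varepsilon$ and the right side to $\langle\bar v,u\rangle$, a contradiction. $\square$

**Theorem 3.2 (identification by Tseng and Yun's algorithm)** *Let $f\in\mathscr C^1$. Let $P$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathscr M$, with $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. Suppose the iterates $x^k$ satisfy (3) with $H^k$ bounded, and converge to $\bar x$. Then $x^k\in\mathscr M$ for all large $k$.*

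*Proof.* Take $p^k=x^{k+1}$ in Lemma 3.1. $\square$

This contains [4, Thm 1.3.1], which also assumes that $f\in\mathscr C^2$, that $P$ is regular everywhere, that $\bar x$ solves (1), and that each $H^k$ is positive definite.

### 3.2 Identification by the Proximal Subproblem

Up to an additive constant, the objective in (4) is $q_k+P$ with $H^k=\frac r2I$. Tseng's conjecture therefore only requires us to check that $p^k\to\bar x$.

**Theorem 3.3 (identification by subproblem (4))** *Let $f\in\mathscr C^1$. Let $P$ be prox-bounded, prox-regular at $\bar x$, and partly smooth there relative to $\mathscr M$, with $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. Then there is $r_0\ge0$ with the following property. If $r>r_0$, $x^k\to\bar x$, and the points $p^k$ satisfy (4), then $p^k\in\mathscr M$ for all large $k$.*

*Proof.* The quotient

$$\frac{P(p)-P(\bar x)+\langle\nabla f(\bar x),p-\bar x\rangle}{|p-\bar x|^2}\qquad(p\ne\bar x)\tag{10}$$

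is bounded below on some ball about $\bar x$, by (6) with $y=\bar x$ and $w=-\nabla f(\bar x)$. It is also bounded below outside that ball, since prox-boundedness makes the numerator at least $-c(1+|p-\bar x|^2)$ for some $c>0$. Choose $r_0\ge0$ so that $-r_0/2$ is a lower bound for (10).

Combining this bound with (8), for $y=\bar x$ and $H^k=\frac r2I$, gives

$$\frac{r-r_0}2|p^k-\bar x|^2\le\big\langle\nabla f(\bar x)-\nabla f(x^k)+r(x^k-\bar x),\,p^k-\bar x\big\rangle.$$

For $r>r_0$, the Cauchy–Schwarz inequality now shows that $p^k\to\bar x$. Lemma 3.1 finishes the proof. $\square$

Both theorems are now proved. The rest of this section examines their hypotheses.

The proofs use (6) only with base points on $\mathscr M$, so both theorems remain true if prox-regularity is weakened in this way. Under the weaker hypothesis, a reduction to subgradient identification is no longer possible.

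**Example 3.4 (subgradients need not identify the manifold)** Let $\theta:(0,\infty)\to[0,1]$ be continuous, equal to $1$ outside the intervals $[2^{-j},2^{-j}+4^{-j}]$ for $j\ge1$, and equal to $0$ at their midpoints $m_j$. On $\mathbf R$, put $f=0$ and $P(x)=\int_0^{|x|}\theta(\tau)\,d\tau$. Summing the lengths of the intervals that meet $[0,|x|]$ gives

$$|x|-\tfrac43x^2\le P(x)\le|x|.$$

Since $P$ is $1$-Lipschitz, it follows that $\hat\partial P(0)=\partial P(0)=[-1,1]$, and $P$ is partly smooth at $\bar x=0$ relative to $\mathscr M=\{0\}$. Moreover $P\ge0$, and (6) holds at the base point $0$ with $\rho=\frac83$. The proofs of Theorems 3.2 and 3.3 therefore apply unchanged. Yet $m_j\to0$, $P(m_j)\to P(0)$ and $P'(m_j)=0$, while no $m_j$ lies on $\mathscr M$.

We next compare Theorem 3.3 with the wording of [4, Thm 1.3.3]. That statement asks for partial smoothness of $f$ rather than $P$, and for prox-regularity of $P$ at $\bar x-\frac1r\nabla f(\bar x)$ rather than at $\bar x$. We regard both as misprints. The proof in [4] invokes both properties at $\bar x$ for a linear perturbation of $P$, which amounts to the assumptions of Theorem 3.3.

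The other readings can be settled too. Suppose the statement is taken word for word, so that $f\in\mathscr C^2$ is partly smooth relative to $\mathscr M$ and $\bar x$ solves (1). Sharpness then makes $\mathscr M$ a neighbourhood of $\bar x$, and it suffices to show $p^k\to\bar x$. The proof above does so, because $P(p)-P(\bar x)\ge f(\bar x)-f(p)$ and Taylor's theorem bound (10) below near $\bar x$. If instead $f$ is corrected to $P$ but the shifted point is kept, the statement is false.

**Example 3.5 (prox-regularity at the shifted point is not enough)** On $\mathbf R^2$, let $\bar x=(0,0)$, $\mathscr M=\mathbf R\times\{0\}$ and $S=\{0\}\times[-1,1]$. Define $Q=|G|$, where $G(0,0)=0$ and otherwise

$$G(s,t)=t\,\frac{|t|-s^2}{|t|+s^2},\qquad\nabla G(s,t)=\Big(-\frac{4st|t|}{(|t|+s^2)^2},\ 1-\frac{2s^4}{(|t|+s^2)^2}\Big).$$

Away from $\bar x$ this gradient is locally Lipschitz, so $Q=\max\{G,-G\}$ becomes locally convex on adding a quadratic. At such points $Q$ is therefore regular and prox-regular, and $\partial Q\subseteq[-1,1]\nabla G$, with equality where $G=0$. In particular, $\partial Q=S$ on $\mathscr M\setminus\{\bar x\}$.

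The bounds $|t|-2s^2\le Q(s,t)\le|t|$ give $\hat\partial Q(\bar x)=S$. The bounds $|\partial G/\partial s|\le4|s|$ and $|\partial G/\partial t|\le1$ then show that $Q$ is locally Lipschitz and that $\partial Q(\bar x)=S$. Hence $Q$ is regular at $\bar x$ as well. Since $Q$ vanishes on $\mathscr M$, it is partly smooth at $\bar x$ relative to $\mathscr M$.

Now set $f(s,t)=s$ and $P=Q-f$. Then $P$ is regular, prox-bounded, and partly smooth at $\bar x$ relative to $\mathscr M$. The point $\bar x$ minimizes $f+P=Q$, and $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$. For every $r>0$, $P$ is prox-regular at $\bar x-\frac1r\nabla f(\bar x)=(-\frac1r,0)$.

However, the objective in (4) equals $Q(p)+\frac r2|p-x^k|^2$. For $x^k=(1/k,1/k^2)$ we have $Q(x^k)=0$, so the unique minimizer is $p^k=x^k$. This point lies off $\mathscr M$ for every $k$ and every $r>0$.

## 4 Conclusion

At a nondegenerate critical point where $P$ is prox-regular and partly smooth, both identification theorems of [4] come down to the two bounds in (9). If the minimizers of the subproblems approached $\bar x$ from outside $\mathscr M$, then moving them to nearest points of $\mathscr M$ would eventually lower the subproblem objectives, which is impossible. The argument requires nothing about the subgradients of $P$ away from the manifold.
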